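\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=5.6in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{errormodel}[theorem]{Error Model}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\Jh}{\widehat{J}}

\title{High-rank curvature doubles the attainable accuracy\\
in underdetermined nonlinear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

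\begin{document}
\maketitle

\begin{abstract}
Newton-type methods that store their iterates with unit roundoff $u$ are
expected to stall at a residual and a gradient of order $u$. We show that
overparameterized problems with enough curvature allow twice as many digits.
Consider $m$ equations of class $C^3$ and a solution at which the Jacobian has
full row rank and every nontrivial combination of the $m$ Hessians has rank at
least $R$. If $R\ge 38m^2$, then as $u\to0$ every fixed neighborhood of the
solution contains a floating-point vector with residual $O(u^2)$, and the
exponent $2$ is optimal. If $R>8m$, a residual $O(u^{2-8m/R})$ is attained within
distance $O(\sqrt u)$. In the worst case, neither this distance nor a loss of
order $m/R$ in the exponent at this distance can be avoided. If $R>2m$, a single
Levenberg--Marquardt step, solved by lattice reduction with the residual
evaluated in doubled precision, reaches $O(u^{2-2m/R})$ from most rounded
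solutions. The constants in these bounds can be large. For
$R\ge4m^2\log_2(1/u)$ and polynomially small $u$, we also give a randomized
algorithm of polynomial arithmetic cost that reaches $u^2$ up to a factor
polynomial in the dimension and the conditioning.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mixed precision method assigns a separate precision to each of its operations.
For Newton's method in optimization, Brisebarre, Carrino, Mary, and
Riccietti~\cite{BCMR} have worked out the role of each one. The precision of the
Hessian $H$ governs the speed of convergence, and the gradient norm decreases
until it reaches about
\begin{equation}\label{eq:classical}
  \epsilon^g+u\norm{H}\norm{x},
\end{equation}
where $\epsilon^g$ is the error in evaluating the gradient and $u$ is the unit
roundoff of the working precision, in which $x$ is stored.

The first term can be reduced by evaluating the gradient more carefully. The
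second is the effect of rounding an exact minimizer. It is therefore usually
taken as the best possible outcome, and it serves as the stopping threshold
in~\cite[sect.~4.2.3]{BCMR}. On this view the working precision cannot be lowered
without losing accuracy. Yet it is the precision that fixes the size of the
result, which matters when that result is a model to be stored and deployed.

The rounded minimizer, however, need not be the best floating-point vector. In
this work we determine how much better one can do for least-squares problems
with $m$ equations, many more unknowns, and a curved solution set. Curvature is
measured by an integer $R$, the smallest rank of a nontrivial combination of the
Hessians of the equations. The answer depends on how far the floating-point
vector may lie from a prescribed solution:
\begin{center}
\begin{tabular}{llll}
\toprule
Distance allowed & Best residual, worst case & Assumption & Theorems\\
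\midrule
$\sqrt u/3$ & $\Theta(u)$ & any $R$ & \ref{th:lower}(a)\\
$C\sqrt u$, $C$ large & $u^{2-\Theta(m/R)}$ & $R>8m$ & \ref{th:near}, \ref{th:lower}(b)\\
small constant & $\Theta(u^2)$ & $R\ge38m^2$ & \ref{th:exact}, \ref{th:lower}(a)\\
\bottomrule
\end{tabular}
\end{center}
These bounds concern $C^3$ equations with a Jacobian of full row rank, in the
limit $u\to0$. They require no genericity or arithmetic assumption on the data.

The gain is also accessible to algorithms. Solving one Levenberg--Marquardt step
over the floating-point grid gives the exponent $2-2m/R$ from most starting
solutions (Theorem~\ref{th:step}). When $R\ge4m^2\log_2(1/u)$, the exponent $2$ is
reached with polynomial cost and polynomial constants (Theorem~\ref{th:poly}).
Regularized problems, which can have a nonsingular Hessian, benefit as well
(Theorem~\ref{th:reg}).

What improves is the residual, and with it the gradient norm and the distance
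to the solution set. The distance to one particular solution does not improve.
Our study is theoretical, and we report no experiments.

\subsection{Related work}

Limiting accuracies of the form~\eqref{eq:classical} are established for
nonlinear systems in~\cite{Tisseur}, for iterative refinement in~\cite{CH}, and
for optimization in~\cite{BCMR}. These are upper bounds for methods that round
each entry of the update separately, so they are consistent with our results.

Rounding the entries jointly is an established idea. Lattice reduction is used
to choose the floating-point coefficients of polynomials~\cite{BC}. The GPTQ
method for quantizing neural networks is a form of Babai's
algorithm~\cite{Chen}, and~\cite{Sao} adapts the rounding to a matrix product.
These methods work with a fixed linear map, for which the worst case remains of
order $u$, as the equation $x_1=2/3$ shows. Closest in spirit to our work
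is~\cite{GMR}, which uses the scaling freedom of a rank-one factorization to
reduce its quantization error.

Geometrically, we look for lattice points near a manifold. For smooth convex
hypersurfaces of positive curvature in $\bbR^n$, Hlawka's lattice point
estimate~\cite{Hlawka} implies the exponent $2-2/(n+1)$, and later
refinements~\cite{Guo} still lose a term of order $1/n$. Theorem~\ref{th:step} is
an algorithmic counterpart of such estimates. Its proof combines linearization
and lattice reduction, as in Elkies~\cite{Elkies}, with a measure bound on the
bad base points, as in Beresnevich~\cite{Beresnevich}.

The exponent $2$ is known for ellipsoids and for systems of quadratic forms in
many variables~\cite{BG,Mueller}. Our Lemma~\ref{lem:gap} is a version of these
results, proved by the method of~\cite{BG,Mueller,RM}. The new step in
Theorem~\ref{th:exact} is the reduction of a general $C^3$ system to that lemma.
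We know of no earlier $O(u^2)$ bound for such systems. The distance $\sqrt u$
appears for integral quadrics in~\cite{Sardari}, and moving along a nearly
tangent lattice direction goes back to~\cite{BaCh}. Finally,
Theorem~\ref{th:poly} borrows two ideas from cryptography: linearizing a quadratic
system with about $m^2$ unknowns~\cite{KPG}, and planting a matrix of powers of
two to make a lattice problem easy~\cite{MP}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the upper and lower bounds on the attainable
residual. Section~\ref{sec:alg} treats algorithms and regularized problems, and
Section~\ref{sec:conclusion} lists open questions. The proofs are in
Appendix~\ref{sec:proofs}.

\subsection{Notations}

Vectors carry the Euclidean norm, and matrices and multilinear maps the induced
norm. We write $\sigma_k(A)$ for the $k$th largest singular value of $A$, $A^+$ for
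its pseudoinverse, and $B_\rho(x)$ for an open ball. The positive constants $c$
and $C$ may change from line to line and never depend on $u$.

The working precision has $t$-bit binary significands, $u=2^{-t}$, and no
underflow. A \emph{grid point} is an element of $u\bbZ^n$. Grid points in
$[-1,1]^n$ are floating-point vectors, and in $[1/2,1]^n$ there are no others.
After scaling the unknowns by a power of two, it therefore suffices to prove
upper bounds for grid points. Theorems~\ref{th:step}--\ref{th:exact} hold for every
small real mesh $u>0$.

\section{Limiting accuracy on a curved solution set}\label{sec:main}

Given a map $r$ from an open subset of $\bbR^n$ to $\bbR^m$, with $m<n$, we consider
the problem
\[
  \text{minimize } f(x)=\tfrac12\norm{r(x)}^2
\]
near a point $x^*$ of the solution set $\cM=\{x:r(x)=0\}$. Let $J(x)$ be the
Jacobian of $r$, and let
\[
  S(x,\lambda)=\sum_{i=1}^m\lambda_i\nabla^2r_i(x),\qquad\lambda\in\bbR^m .
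\]
The gradient of $f$ is $J^Tr$ and its Hessian is $J^TJ+S(x,r(x))$. The second term
is the one that the Gauss--Newton method drops, and it is treated as an error
in~\cite[sect.~3.3]{BCMR}. Here the matrices $S$ are the source of the extra
accuracy.

\begin{definition}\label{def:curved}
Let $R\ge1$ be an integer and $\Gamma\ge2$. The map $r$ is
\emph{$(R,\Gamma)$-curved} at $x^*$ if it is $C^3$ on $B_{1/\Gamma}(x^*)$, its
derivatives of orders $1$, $2$, and $3$ are bounded by $\Gamma$ there, and
\[
  \sigma_m(J(x^*))\ge1/\Gamma,\qquad
  \sigma_R(S(x^*,\lambda))\ge1/\Gamma\quad\text{whenever }\norm\lambda=1 .
\]
\end{definition}

By compactness, a $C^3$ map has this property for some $\Gamma$ if and only if
$J(x^*)$ has rank $m$ and $S(x^*,\lambda)$ has rank at least $R$ for all
$\lambda\ne0$. For the unit sphere, $R=n$. For factorized equations
$\langle A_i,XY^T\rangle=b_i$ with linearly independent $A_i$ and inner dimension
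$k$, the rank is $2k\operatorname{rank}(\sum_i\lambda_iA_i)\ge2k$. Near $x^*$, the
quantities $\norm{r(x)}$, $\norm{\nabla f(x)}$, and $\dist(x,\cM)$ agree up to
constant factors, so we state the results for $\norm{r(x)}$.

We begin with a Levenberg--Marquardt step that is solved over the grid.

\begin{errormodel}\label{model}
At a grid point $\xh$, the computed residual and Jacobian satisfy
\[
  \norm{\rh-r(\xh)}\le\epsilon^r,\qquad\norm{\Jh-J(\xh)}\le\Gamma u .
\]
For a parameter $\nu>0$, let
$\psi(d)=(\norm{\rh+\Jh d}^2+\nu^2\norm d^2)^{1/2}$. The step $d$ is a grid point
such that $\psi(d)\le2^{n/2}\min_{d'\in u\bbZ^n}\psi(d')$.
\end{errormodel}

For rational data, such a step is computed in polynomial time by LLL
reduction~\cite{LLL} followed by Babai's nearest plane algorithm~\cite{Babai}. The
sum $\xh+d$ is again a grid point, so the update has no rounding error.

\begin{theorem}\label{th:step}
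Let $r$ be $(R,\Gamma)$-curved at $x^*\in\cM$, with $R>2m$. There are $\rho,c,C>0$,
depending only on $n$ and $\Gamma$, such that the following holds for
$0<u\le\nu\le c$. For all $a\in\cM\cap B_\rho(x^*)$ outside a set of relative
surface measure at most $Cu^{R-m}\nu^{-R}$, every step under Error
Model~\ref{model} with $\norm{\xh-a}\le\Gamma u$ and $\epsilon^r\le\nu$ satisfies
\begin{equation}\label{eq:step}
  \norm d\le C\nu,\qquad\norm{r(\xh+d)}\le\epsilon^r+C\nu^2 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:step}.
\end{proof}

Taking $\nu$ to be a large multiple of $u^{1-m/R}$ makes the exceptional set an
arbitrarily small fraction of the whole, and gives the limiting accuracy
\begin{equation}\label{eq:new}
  \epsilon^r+O(u^{2-2m/R}).
\end{equation}
The evaluation error enters as it does in~\eqref{eq:classical}. The term due to
the working precision is almost squared when $R\gg m$.

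\subsection{Staying close to a prescribed solution}

Exceptional solutions do exist. If the tangent space at $a$ is parallel to a
coordinate hyperplane, short moves on the grid may not help at all. The next
theorem covers every solution, at the price of a longer move.

\begin{theorem}\label{th:near}
Let $r$ be $(R,\Gamma)$-curved at $x^*\in\cM$, with $R>8m$. There are $c,C>0$,
depending only on $n$ and $\Gamma$, such that for every $u\le c$ some grid point
$\xh$ satisfies
\[
  \norm{\xh-x^*}\le C\sqrt u,\qquad\norm{r(\xh)}\le Cu^{2-8m/R}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:near}.
\end{proof}

The proof constructs $\xh$ with two lattice reductions. The first finds a subgrid
that is almost tangent to $\cM$. A suitable translate of its span cuts $\cM$ in a
curved slice of size $\sqrt u$, and the second reduction performs the step of
Theorem~\ref{th:step} on that slice.

\subsection{The exact exponent}

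Our main result is that the loss in the exponent disappears when a small fixed
displacement is allowed, even though the dimension stays fixed as $u\to0$.

\begin{theorem}\label{th:exact}
Let $r$ be $(R,\Gamma)$-curved at $x^*\in\cM$, with $R\ge38m^2$, and let $\rho>0$.
There are $c,C>0$, depending on $r$, $x^*$, and $\rho$, such that for every $u\le c$
some grid point $\xh\in B_\rho(x^*)$ satisfies
\[
  \norm{r(\xh)}\le Cu^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:exact}.
\end{proof}

Thus $t$ bits per unknown achieve the residual that entrywise rounding guarantees
with $2t-O(1)$ bits, and $f(\xh)=O(u^4)$. This is an existence theorem. An efficient
version, under a stronger rank assumption, is given in Section~\ref{sec:poly}.

\subsection{Sharpness}

\begin{theorem}\label{th:lower}
Let $m,R\ge1$. There are $n$ and $\Gamma$, depending only on $m$ and $R$, for each of
the following statements.
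\begin{enumerate}
\item[(a)] There is a quadratic map $r$, $(R,\Gamma)$-curved at a zero
$x^*\in(1/2,1)^n$, such that for all $t\ge2$ every floating-point vector
$\xh\in[1/2,1]^n$ satisfies $\norm{r(\xh)}\ge u^2/3$. If
$\norm{\xh-x^*}\le\sqrt u/3$, then $\norm{r(\xh)}\ge2u/9$.
\item[(b)] Let $R>8m$. For every large $t$ there is a map $r$,
$(R,\Gamma)$-curved at a zero $x^*$, such that every floating-point vector with
$\norm{\xh-x^*}\le u^{9/20}$ satisfies $\norm{r(\xh)}\ge u^{2-m/(6R)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

Part (a) shows that the exponent $2$ in Theorem~\ref{th:exact} and the distance
$\sqrt u$ in Theorem~\ref{th:near} are optimal for every $R$. Part (b) shows that, in
the worst case over $(R,\Gamma)$-curved maps, the loss $8m/R$ in
Theorem~\ref{th:near} can be improved by at most a constant factor.

\section{Algorithms and regularized problems}\label{sec:alg}

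\subsection{Gauss--Newton with a lattice step}

Algorithm~\ref{alg:lattice} assigns precisions according to Error
Model~\ref{model}. They are those of traditional iterative refinement: the
residual is evaluated in doubled precision and the Jacobian in working precision.

\begin{algorithm}[ht]
\caption{Mixed precision Gauss--Newton with a lattice step}\label{alg:lattice}
\begin{enumerate}\itemsep0pt
\item Compute a grid point $\xh$ within $O(u)$ of a random solution near $x^*$.
\item Evaluate $r(\xh)$ with error $O(u^2)$ and $J(\xh)$ with error $O(u)$.
\item Compute $d$ by LLL reduction and Babai's algorithm, with $\nu=Cu^{1-m/R}$.
\item Return $\xh+d$.
\end{enumerate}
\end{algorithm}

For the first line, one can draw $z$ uniformly from a small ball in
$\ker J(x^*)$ and solve $r(x^*+z+J(x^*)^Ty)=0$ for $y\in\bbR^m$. This is a
nonsingular square system, to which the usual floating-point analysis of Newton's
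method~\cite{Tisseur} applies. The resulting solution has a bounded density on
$\cM$. For $R>2m$, $C$ large, and $u$ small, the algorithm therefore
attains~\eqref{eq:new} with probability at least $1/2$.

\subsection{Polynomial constants without lattice reduction}\label{sec:poly}

Lattice reduction loses a factor exponential in $n$. With more curvature we can
avoid it, by moving along $\cM$ to a point where the rounding problem is trivial.
Let
\[
  N=mt,\qquad
  D=n\Gamma\,\bigl[\,2^{-1}I_m\ \ 2^{-2}I_m\ \cdots\ 2^{-t}I_m\,\bigr]
  \in\bbR^{m\times N}.
\]
If $W$ is an integer matrix with $J(a)W=D$, then near $a$ each column of $W$ controls
one binary digit of one equation. Algorithm~\ref{alg:digits} finds such a point by
Newton's method. Its parameter $\Lambda$ is a sufficiently large fixed power of
$n\Gamma$.

\begin{algorithm}[ht]
\caption{Correction of the residual digit by digit}\label{alg:digits}
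\begin{enumerate}\itemsep0pt
\item Draw $N$ standard Gaussian vectors in $\ker J(x^*)$, multiply them by
$\Lambda$, and round their entries to form $W\in\bbZ^{n\times N}$.
\item Starting from $x^*$, apply $t+1$ simplified Newton steps
(Lemma~\ref{lem:newton}) to the system $r(a)=0$, $J(a)W=D$. Round the result to a
grid point $\xh$.
\item Let $h\in\{-1,0,1\}^N$ list the first $t$ signed binary digits of the
entries of $-r(\xh)/(n\Gamma u)$.
\item Return $\xh+uWh$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:poly}
There is an absolute constant $C_0$ with the following property. Let $r$ be
$(R,\Gamma)$-curved at $x^*\in\cM$, with $R\ge4m^2t$ and
$u=2^{-t}\le(n\Gamma)^{-C_0}$. With probability at least $3/4$,
Algorithm~\ref{alg:digits}, run in exact arithmetic, returns a grid point with
residual at most $(n\Gamma)^{C_0}u^2$. It uses the Hessians $\nabla^2r_i(x^*)$,
$O(t)$ evaluations of $r$ and $J$, and $n^{O(1)}$ further operations.
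\end{theorem}

\begin{proof}
See Appendix~\ref{pf:poly}.
\end{proof}

\subsection{Regularized problems}

The analysis of~\cite{BCMR} assumes a nonsingular Hessian. To return to that
setting, consider
\[
  f_\mu(x)=\tfrac12\norm{r(x)}^2+\mu\phi(x),\qquad0<\mu\le1,
\]
which covers Tikhonov regularization and quadratic penalty methods.

\begin{theorem}\label{th:reg}
Let $x_\mu$ be a stationary point of $f_\mu$ at which $r$ is $(R,\Gamma)$-curved,
with $R>8m$. Assume that the first two derivatives of $\phi$ are bounded by $\Gamma$
on $B_{1/\Gamma}(x_\mu)$. There are $c,C>0$, depending only on $n$ and $\Gamma$, such
that for $u\le c$ some grid point $\xh$ satisfies
\[
  \norm{\nabla f_\mu(\xh)}\le C\min\{u,\ u^{2-8m/R}+\mu\sqrt u\}.
\]
Conversely, for the map constructed for Theorem~\ref{th:lower}(a),
$\phi(x)=\frac12\norm{x-x^*}^2$, and $t\ge2$, every floating-point vector in
$[1/2,1]^n$ satisfies
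$\norm{\nabla f_\mu(\xh)}\ge\frac1{12}\min\{u,\ u^2+\mu\sqrt u\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:reg}.
\end{proof}

For small $\mu$, the Hessian at $x_\mu$ has $m$ eigenvalues of order $1$, and the others
are $O(\mu)$. When these are positive and of order $\mu$, its condition number
$\kappa$ is of order $1/\mu$. The attainable gradient norm then falls
below~\eqref{eq:classical} once $\kappa\gg u^{-1/2}$, well inside the range
$u\kappa<1$ covered by~\cite{BCMR}.

\section{Conclusion}\label{sec:conclusion}

For underdetermined least-squares problems with curvature of sufficiently high
rank, the worst-case residual attainable in working precision $u$ is of order
$u^2$. A displacement of order $\sqrt u$ can be necessary to gain anything, and it
suffices for the exponent $2-\Theta(m/R)$. Several questions remain open:
\begin{itemize}
\item whether Theorem~\ref{th:exact} holds when $R$ is only a large multiple of $m$;
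\item whether, for a fixed problem, the residual $O(u^2)$ can be reached in time
polynomial in $t$;
\item whether derivatives of order $d\ge3$ and of high rank give the exponent $d$;
\item how much of the gain is visible in half or single precision, where the
constants matter.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

Definition~\ref{def:curved} remains true when $\Gamma$ is increased. We also use two
facts from linear algebra. By interlacing, restricting a matrix on one side to a
subspace of codimension $p$ reduces by at most $p$ the number of singular values
above a given threshold. Moreover, if $\sigma_s(M)\ge c$ and $\norm M\le C$, then
some $s\times s$ submatrix of $M$ has smallest singular value bounded below in terms
of $c$, $C$, and the dimensions. Indeed, the squares of the $s\times s$ minors sum to
at least $c^{2s}$.

\begin{lemma}[\cite{LLL,Ban}]\label{lem:lattice}
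Let $L$ be a lattice of full rank in a Euclidean space of dimension $n$.
\begin{enumerate}
\item[(a)] The product of the lengths of the vectors of an LLL-reduced basis is at
most $2^{n(n-1)/4}\det L$.
\item[(b)] If every nonzero vector of the dual lattice has dual norm at least
$\ell$, then every point is within distance $n/\ell$ of $L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:newton}
Let $E\ge1$. Assume that $G'(x_0)$ is surjective, $\norm{G'(x_0)^+}\le E$, $G'$ is
$E$-Lipschitz on $B_{1/E}(x_0)$, and $\norm{G(x_0)}\le1/(4E^3)$. Then the iteration
$x\mapsto x-G'(x_0)^+G(x)$, started at $x_0$, converges to a zero $a$ of $G$ with
$\norm{a-x_0}\le2E\norm{G(x_0)}$. Each step at least halves the distance to $a$.
\end{lemma}

\begin{proof}
On the affine space $x_0+\operatorname{range}G'(x_0)^+$, the iteration has derivative
$G'(x_0)^+(G'(x_0)-G'(x))$. Its norm is at most $1/2$ when
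$\norm{x-x_0}\le1/(2E^2)$, and the first step has length at most $1/(4E^2)$. The
contraction principle applies.
\end{proof}

\begin{lemma}\label{lem:random}
Let $Q_\lambda$ be symmetric $n\times n$ matrices depending linearly on
$\lambda\in\bbR^m$, with $\norm{Q_\lambda}\le\Gamma$ and
$\sigma_{2mN}(Q_\lambda)\ge1/\Gamma$ for $\norm\lambda=1$. Let $y_1,\dots,y_N$ be
independent standard Gaussian vectors, and let $\epsilon=1/(324n^2\Gamma^3)$. With
probability at least $3/4$, we have $\sum_j\norm{y_j}^2\le9n^2$ and
\[
  \norm[\Big]{\sum_{j}Q_{\lambda_j}y_j}
  \ge\epsilon\Bigl(\sum_j\norm{\lambda_j}^2\Bigr)^{1/2}
  \qquad\text{for all }\lambda_1,\dots,\lambda_N\in\bbR^m .
\]
\end{lemma}

\begin{proof}
Since $N\le n$, Markov's inequality shows that the first bound fails with
probability at most $1/9$. When it holds, the linear map
$(\lambda_j)\mapsto\sum_jQ_{\lambda_j}y_j$ has norm at most $3n\Gamma$.

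Fix a unit vector $(\lambda_j)\in\bbR^{mN}$ and an index $j$ with
$\norm{\lambda_j}\ge n^{-1/2}$. In an eigenbasis of $Q_{\lambda_j}$, the vector
$Q_{\lambda_j}y_j$ has $2mN$ independent Gaussian coordinates with standard deviation
at least $1/(\Gamma\sqrt n)$. Conditionally on the other vectors, the sum therefore has
norm at most $2\epsilon$ with probability at most $(2\epsilon\Gamma\sqrt n)^{2mN}$.

The unit sphere has a net of radius $\epsilon/(3n\Gamma)$ with at most
$(9n\Gamma/\epsilon)^{mN}$ points. The union bound over the net gives a failure
probability of at most $(36n^2\Gamma^3\epsilon)^{mN}\le1/9$. Passing from the net to
the sphere loses at most $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:step}}\label{pf:step}

We prove a more general statement, in which the base point ranges over a
submanifold of $\cM$. It is needed again for Theorem~\ref{th:exact}.

\begin{lemma}\label{lem:step}
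Let $r$ be $(R,\Gamma)$-curved at $x^*$, let $m\le p<R$, and set $s=R-p$. Let
$\gamma$ be a $C^2$ map from $B_{1/\Gamma}(0)\subset\bbR^{n-p}$ to $\cM$ such that
$\gamma(0)=x^*$, the columns of $\gamma'(0)$ are orthonormal, and
$\norm{\gamma''}\le\Gamma$. There are $c,C>0$, depending only on $n$ and $\Gamma$, with
the following property. If $0<u\le\nu\le c$, then for all $z\in B_c(0)$ outside a
set of measure at most $Cu^s\nu^{-s-m}$, every step under Error Model~\ref{model}
with $\norm{\xh-\gamma(z)}\le\Gamma u$ and $\epsilon^r\le\nu$
satisfies~\eqref{eq:step}.
\end{lemma}

\begin{proof}
Set $K=u/\nu^2$ and $\delta=3\Gamma^2u/\nu$. If $\delta>1/4$, then $u^s\nu^{-s-m}$ is
bounded below and there is nothing to prove. Assume that $\delta\le1/4$, and call
$z$ \emph{bad} if
\begin{equation}\label{eq:bad}
  \norm{J(\gamma(z))^T\lambda-k}\le\delta
  \quad\text{for some }k\in\bbZ^n\setminus\{0\}\text{ and }\norm\lambda\le K .
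\end{equation}

\emph{The step succeeds if $z$ is not bad.} Consider the norm
$\norm d_\nu=(\norm{\Jh d}^2+\nu^2\norm d^2)^{1/2}$. The dual norm of a vector $v$ is
the minimum of $(\norm{\lambda'}^2+\norm w^2)^{1/2}$ over all decompositions
$v=\Jh^T\lambda'+\nu w$. Suppose that a nonzero vector $k/u$ of the dual lattice
$u^{-1}\bbZ^n$ has dual norm at most $\nu^{-2}$. Then
$\norm{\Jh^T\lambda-k}\le u/\nu$ for some $\norm\lambda\le K$. Since
$\norm{\Jh-J(\gamma(z))}\le2\Gamma^2u$ and $uK\le u/\nu$, this
gives~\eqref{eq:bad}, a contradiction. By Lemma~\ref{lem:lattice}(b), every point is
within $n\nu^2$ of the grid in the norm $\norm\cdot_\nu$.

For small $c$ we have $\sigma_m(\Jh)\ge1/(2\Gamma)$, and
$\norm\rh\le\Gamma^2u+\nu$. Hence $d_0=-\Jh^+\rh$ satisfies
$\psi(d_0)=\nu\norm{d_0}\le C\nu^2$. A grid point $d_1$ nearest to $d_0$ satisfies
$\psi(d_1)\le\psi(d_0)+n\nu^2$. So the computed step satisfies $\psi(d)\le C\nu^2$,
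which gives $\norm d\le C\nu$ and
\[
  \norm{r(\xh+d)}\le\norm{\rh+\Jh d}+\epsilon^r+\Gamma u\norm d
  +\tfrac\Gamma2\norm d^2\le\epsilon^r+C\nu^2 .
\]

\emph{Few points are bad.} For $\norm\lambda\ge1/(2\Gamma)$, define
\[
  Z_\lambda=\{z\in B_c(0):\dist(J(\gamma(z))^T\lambda,\bbZ^n)\le2\delta\}.
\]
We claim that $Z_\lambda$ has measure at most $C\delta^s$. Let
$\omega=\lambda/\norm\lambda$. The derivative of $z\mapsto J(\gamma(z))^T\omega$ at $0$
is $S(x^*,\omega)\gamma'(0)$, which has $s$ singular values at least $1/\Gamma$.
Choose an $s\times s$ submatrix, with rows $I$ and columns $I'$, whose smallest
singular value is at least some $c_1(n,\Gamma)>0$. For small $c$, the derivative
varies by at most $c_1/2$ on $B_c(0)$.

Fix the coordinates of $z$ outside $I'$. The map
$z_{I'}\mapsto(J(\gamma(z))^T\omega)_I$ is then injective on its convex domain, its
Jacobian determinant is at least $(c_1/2)^s$ in modulus, and its values have norm at
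most $\Gamma$. It sends the points of $Z_\lambda$ to within $2\delta/\norm\lambda$ of
$\norm\lambda^{-1}\bbZ^s$, and so into a set of volume at most
$C(1+\norm\lambda)^s(\delta/\norm\lambda)^s\le C\delta^s$. Fubini's theorem proves the
claim.

If~\eqref{eq:bad} holds, then $\norm\lambda\ge3/(4\Gamma)$. Every $\lambda'$ within
$\delta/\Gamma$ of $\lambda$ satisfies $1/(2\Gamma)\le\norm{\lambda'}\le2K$ and
$z\in Z_{\lambda'}$. Integrating over $\lambda'$, we find that the bad set has measure
at most
\[
  C\delta^{-m}K^m\delta^s\le Cu^s\nu^{-s-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
By the implicit function theorem, $\cM$ is a graph over $\ker J(x^*)$ near $x^*$,
with a radius and derivative bounds that depend only on $n$ and $\Gamma$. Its surface
measure is comparable to the Lebesgue measure of the parameter. Apply
Lemma~\ref{lem:step} with $p=m$ and a larger $\Gamma$.
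\end{proof}

\subsection{Proof of Theorem~\ref{th:near}}\label{pf:near}

Write $J=J(x^*)$. All constants depend only on $n$ and $\Gamma$.

\emph{An almost tangent subgrid.} In the norm
$\norm w_u=(\norm w^2+\norm{Jw}^2/u)^{1/2}$, the lattice $\bbZ^n$ has determinant at
most $Cu^{-m/2}$, and its nonzero vectors have length at least $1$. Let
$k=\lceil R/4\rceil$. By Lemma~\ref{lem:lattice}(a), all but the $k-1$ longest vectors
of a reduced basis have length at most $Cu^{-m/(2k)}\le\ell:=Cu^{-2m/R}$. Let
$\mathcal V$ be the span of these short vectors, and let $v_1,\dots,v_{n'}$ be an
orthonormal basis of $\mathcal V\cap\ker J$. Then $n-n'\le k-1+m$.

Set $\Lambda=n^{3/2}\ell$. Expanding $\Lambda v_j$ in the short vectors and rounding
the coefficients gives $w_j\in\bbZ^n$ with $\norm{w_j-\Lambda v_j}_u\le n\ell/2$.
Let $W=[w_1,\dots,w_{n'}]$ and $U=W/\Lambda$. Then
\[
  \norm{U-[v_1,\dots,v_{n'}]}\le\tfrac12,\qquad\norm{JU}\le\tfrac12\sqrt u .
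\]
The singular values of $U$ thus lie in $[1/2,3/2]$. For unit $\lambda$, the matrix
$U^TS(x^*,\lambda)U$ has at least
\[
  R':=R-2(k-1+m)>R/2-2m>R/4>2m
\]
singular values no smaller than $1/(4\Gamma)$.

\emph{A curved slice.} Let $q(y)=\frac12r''(x^*)[Uy,Uy]$. Lemma~\ref{lem:random} with
$N=1$ gives $y_0$ such that $\norm{y_0}\le3n$ and $\sigma_m(q'(y_0))\ge c$. For a
constant $A\ge1$ to be chosen, let $x_0$ be a grid point nearest to
$x^*-A^2uJ^+q(y_0)$, and define
\[
  \Phi(y)=\frac{r(x_0+A\sqrt u\,Uy)}{A^2u},\qquad y\in B_1(y_0).
\]
We have $\norm{x_0-x^*}\le CA^2u$. When $A\sqrt u$ is small, Taylor expansion at $x^*$
gives
\[
  \Phi(y)=\frac{J(x_0-x^*)}{A^2u}+\frac{JUy}{A\sqrt u}+q(y)+O(A\sqrt u)
  =q(y)-q(y_0)+O(A^{-1}+A\sqrt u)
\]
in the $C^2$ norm, and $\Phi'''=O(A\sqrt u)$, with constants independent of $A$.
Choose $A$ large and then $u$ small. By Lemma~\ref{lem:newton}, $\Phi$ has a zero close
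to $y_0$, and it is $(R',\Gamma')$-curved there for some $\Gamma'\ge\sqrt n$ depending
only on $n$ and $\Gamma$.

\emph{The lattice step.} Let $u'=\Lambda\sqrt u/A\le Cu^{1/2-2m/R}$. The point $y=u'h$,
with $h\in\bbZ^{n'}$, corresponds to the grid point $\xh=x_0+uWh$. Apply
Theorem~\ref{th:step} to $\Phi$ with mesh $u'$, exact data, and
$\nu=C(u')^{1-m/R'}$. It gives such a point $y\in B_1(y_0)$ with
\[
  \norm{\Phi(y)}\le C(u')^{2-2m/R'}\le Cu^{(1-4m/R)^2}\le Cu^{1-8m/R}.
\]
Hence $\norm{\xh-x^*}\le C\sqrt u$ and
$\norm{r(\xh)}=A^2u\norm{\Phi(y)}\le Cu^{2-8m/R}$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{pf:exact}

We need the following lemma on quadratic maps. The method is that
of~\cite{BG,Mueller,RM}. We give the proof because we need the statement to be
uniform under perturbation of all the coefficients.

\begin{lemma}\label{lem:gap}
Let $q:\bbR^N\to\bbR^m$ be a homogeneous quadratic map such that $\lambda^Tq$ has rank
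greater than $8m$ for all $\lambda\ne0$, and let $q'(y_0)$ be surjective. There are
$\epsilon,C>0$ with the following property. Let $\varphi$ be a polynomial map of degree
two whose coefficients are within $\epsilon$ of those of $q-q(y_0)$, and let $P\ge C$.
Then some $h\in\bbZ^N$ satisfies $\norm{h/P-y_0}\le1$ and
$\norm{\varphi(h/P)}\le CP^{-2}$.
\end{lemma}

\begin{proof}
Set $s=8m+1$ and $e(\theta)=\exp(2\pi i\theta)$. Fix a smooth function $w\ge0$ with
$w(y_0)>0$, compactly supported in a part of $B_1(y_0)$ where $q'$ is surjective.
Define
\[
  F(\xi)=P^{-N}\sum_{h\in\bbZ^N}w(h/P)\,e(\xi^T\varphi(h/P)),\qquad\xi\in\bbR^m .
\]
In the first two steps, the constants are uniform in $P\ge1$ and in $\varphi$, provided
that $\epsilon$ is small.

\emph{A bound for quadratic sums.} Let $\beta\ne0$, $\tau=\norm\beta/P^2$, and
$M=P^{-2}\nabla^2(\beta^T\varphi)$. Let $v$ range over real smooth functions supported in
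$B_1(y_0)$ with uniformly bounded derivatives of each order. We claim that, for every
$b\in\bbR^N$,
\begin{equation}\label{eq:weyl}
  \Sigma:=\Bigl|P^{-N}\sum_hv(h/P)\,e(\tfrac12h^TMh+b^Th)\Bigr|
  \le C\Bigl(\frac{\norm\beta}{P^2}+\frac1{\norm\beta}\Bigr)^{s/2}.
\end{equation}
Expand $\Sigma^2$ as a sum over pairs $(h+k,h)$. For fixed $k$ the phase is affine in
$h$, with gradient $Mk$, so Poisson summation in $h$ gives
\[
  \Sigma^2\le CP^{-N}\sum_{\norm k\le2P}\bigl(1+P\dist(Mk,\bbZ^N)\bigr)^{-s-1}.
\]
The matrix $M/\tau$ is bounded and has an $s\times s$ submatrix, with rows $I$ and
columns $I'$, whose smallest singular value is at least $c$. Fix the coordinates of
$k$ outside $I'$, in one of at most $CP^{N-s}$ ways. The points $(Mk)_I$ are then
$c\tau$-separated and lie in a ball of radius $C\tau P$. At most $C(1+\tau P)^s$ points
$j\in\bbZ^s$ are nearest to one of them. Each cube of side $1/P$ contains at most
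$C(1+1/(\tau P))^s$ of them, so for each $j$
\[
  \sum_{k_{I'}}\bigl(1+P\norm{(Mk)_I-j}\bigr)^{-s-1}\le C\bigl(1+1/(\tau P)\bigr)^s .
\]
Thus $\Sigma^2\le CP^{-s}(\tau P+1/(\tau P))^s$, which is~\eqref{eq:weyl}.

\emph{Large values of $F$ are rare.} Expand $F(\xi+\beta)\overline{F(\xi)}$ as a sum
over pairs $(h+k,h)$. For fixed $k$, the phase is quadratic in $h$ with Hessian $M$,
because the quadratic terms containing $\xi$ cancel. By~\eqref{eq:weyl},
\[
  |F(\xi+\beta)F(\xi)|
  \le C\Bigl(\frac{\norm\beta}{P^2}+\frac1{\norm\beta}\Bigr)^{s/2}.
\]
Let $\mathcal A_\eta=\{\xi:\norm\xi\le P^2,\ |F(\xi)|\ge\eta\}$, which is empty unless
$\eta\le C$. The distance between two of its points is either at most $C\eta^{-4/s}$ or
at least $cP^2\eta^{4/s}$. Cover the ball of radius $P^2$ by $C\eta^{-4m/s}$ cubes of
diameter less than $cP^2\eta^{4/s}$. In each cube, $\mathcal A_\eta$ has diameter at most
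$C\eta^{-4/s}$. Hence $\mathcal A_\eta$ has measure at most $C\eta^{-8m/s}$.

Let $0<\delta<1$. On the range $1/\delta\le\norm\xi\le\delta P^2$,
inequality~\eqref{eq:weyl} gives $|F(\xi)|\le C\delta^{s/2}$. Therefore
\begin{equation}\label{eq:minor}
  \int_{1/\delta\le\norm\xi\le\delta P^2}|F(\xi)|\,d\xi
  \le C\int_0^{C\delta^{s/2}}\eta^{-8m/s}\,d\eta\le C\sqrt\delta .
\end{equation}

\emph{Counting solutions.} Take a nonzero real Schwartz function $\chi_0$ on $\bbR^m$
whose Fourier transform is supported in $B_{1/2}(0)$. For $A$ large, the function
$(A^2-\norm\zeta^2)\chi_0(\zeta)^2$ has positive integral. Let $\chi$ be its multiple
with integral $1$. Then $\chi\le0$ outside $B_A(0)$, and its Fourier transform
$\widetilde\chi$ is supported in $B_1(0)$. By Fourier inversion,
\begin{equation}\label{eq:count}
  \frac{(\delta P^2)^m}{P^N}\sum_hw(h/P)\,\chi\bigl(\delta P^2\varphi(h/P)\bigr)
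  =\int\widetilde\chi\Bigl(\frac{\xi}{\delta P^2}\Bigr)F(\xi)\,d\xi .
\end{equation}
For fixed $\delta$, as $P\to\infty$ and $\epsilon\to0$, the part of this integral with
$\norm\xi\le1/\delta$ converges to $\int_{\norm\xi\le1/\delta}F_0$, where
\[
  F_0(\xi)=\int w(y)\,e\bigl(\xi^T(q(y)-q(y_0))\bigr)\,dy .
\]
Since $q$ is a submersion on the support of $w$, the image of $w\,dy$ under $q-q(y_0)$
has a smooth, compactly supported density. Its value $\alpha$ at $0$ is positive, and
$F_0$ is integrable with $\int F_0=\alpha$.

Choose $\delta$ so that the bound in~\eqref{eq:minor} and
$\int_{\norm\xi>1/\delta}|F_0|$ are both below $\alpha/4$. For small $\epsilon$ and large
$P$, the sum in~\eqref{eq:count} is then positive. One of its terms is positive, and
for this $h$ we have $h/P\in B_1(y_0)$ and $\norm{\varphi(h/P)}\le A/(\delta P^2)$.
\end{proof}

Lemma~\ref{lem:gap} does not apply directly to the Taylor polynomial of $r$. On a
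region small enough for the cubic remainder to be $O(u^2)$, the linear term is far
larger than the quadratic one. We first move to a grid point at which the linear term
nearly vanishes along a fixed subgrid.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
\emph{Choice of real directions.} Let $N=18m$, let the columns of $T$ be an orthonormal
basis of $\ker J(x^*)$, and set $Q_\lambda=T^TS(x^*,\lambda)T$. These matrices have rank
at least $R-2m\ge2mN$. By Lemma~\ref{lem:random}, there is $Y=[y_1,\dots,y_N]$ such that
\begin{equation}\label{eq:inj}
  (\lambda_1,\dots,\lambda_N)\mapsto\sum_jQ_{\lambda_j}y_j\quad\text{is injective.}
\end{equation}
This is an open condition on $Y$.

Split $Y=[Y_1,Y_2]$ into two blocks of $9m$ columns. By~\eqref{eq:inj}, $Q_\lambda Y_1$
has full column rank for every $\lambda\ne0$. So $Y_2\mapsto Y_2^TQ_\lambda Y_1$ maps onto
the $9m\times9m$ matrices, among which those of rank at most $8m$ have codimension
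$m^2$. The unit vectors $\lambda$ form a set of dimension $m-1<m^2$. Hence the
semialgebraic set of those $Y_2$ that give rank at most $8m$ for some $\lambda\neq0$ has
empty interior. After perturbing $Y_2$, we may assume that $Y^TQ_\lambda Y$ has rank
greater than $8m$ for all $\lambda\ne0$.

\emph{Choice of integer directions.} For an $n\times N$ matrix $W$, let
$G_W(x)=(r(x),J(x)W)$. With $W_0=TY$ we have $G_{W_0}(x^*)=0$. The transpose of
$G_{W_0}'(x^*)$ is
\begin{equation}\label{eq:transpose}
  (\lambda_0,\lambda_1,\dots,\lambda_N)\mapsto
  J(x^*)^T\lambda_0+\sum_{j=1}^NS(x^*,\lambda_j)Ty_j .
\end{equation}
Multiplying by $T^T$ removes the first term and leaves the map~\eqref{eq:inj}.
So~\eqref{eq:transpose} is injective, and $G_{W_0}$ is a submersion at $x^*$.

By the implicit function theorem, for rational $W$ close enough to $W_0$ the map $G_W$
has a zero $x'\in B_{\rho/2}(x^*)$ with three properties: $G_W$ is a submersion at $x'$;
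$W^TS(x',\lambda)W$ has rank greater than $8m$ for all $\lambda\ne0$; and $r$ is
$(R,2\Gamma)$-curved at $x'$. Clearing denominators, we take $W$ to be an integer matrix.
Neither $W$ nor $x'$ depends on $u$.

Let $q(y)=\frac12r''(x')[Wy,Wy]$. By Lemma~\ref{lem:random}, $q'(y_0)$ is surjective for
some $y_0$. Let $\epsilon$ be given by Lemma~\ref{lem:gap}.

\emph{Reaching the grid.} Set $P=u^{-1/3}$ and $b_u=-(uP)^2q(y_0)$. For small $u$, the
equations
\[
  r(x)=b_u,\qquad J(x)W=0
\]
define a $C^2$ manifold of codimension $p=m+mN\le19m^2$ through a point $x_u$ that tends
to $x'$. It has graph parametrizations centered at $x_u$ with bounds independent of $u$.

Apply Lemma~\ref{lem:step} to $r-b_u$ on this manifold, with exact data, a large enough
$\Gamma$, and $\nu=u^{3/4}$. Since $s=R-p>3m$, the exceptional set has measure at most
$Cu^{(s-3m)/4}$, which tends to $0$. Fix a small $\rho'>0$. For small $u$ we obtain a
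point $a\in B_{\rho'}(x')$ of the manifold and a grid point $\widetilde x$ such that
\[
  \norm{\widetilde x-a}\le C\nu,\qquad\norm{r(\widetilde x)-b_u}\le C\nu^2,\qquad
  \norm{J(\widetilde x)W}\le C\nu .
\]
The last bound follows from the first and from $J(a)W=0$.

\emph{The final correction.} Define
\[
  \varphi(y)=\frac{r(\widetilde x)}{(uP)^2}+\frac{J(\widetilde x)Wy}{uP}
  +\tfrac12r''(\widetilde x)[Wy,Wy].
\]
Since $\nu/(uP)=u^{1/12}$, its coefficients differ from those of $q-q(y_0)$ by
$O(u^{1/12}+\rho')$. This is below $\epsilon$ when $\rho'$ and $u$ are small. Let $h$ be
given by Lemma~\ref{lem:gap}, and let $\xh=\widetilde x+uWh$. This grid point is within
$CuP=Cu^{2/3}$ of $\widetilde x$, so it lies in $B_\rho(x^*)$. By Taylor's theorem,
\[
  \norm{r(\xh)}\le(uP)^2\norm{\varphi(h/P)}+C(uP)^3\le Cu^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

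(a) Let $n=m(R+1)$ and write $x-x^*=(s,y)$, with $s\in\bbR^m$ and
$y=(y_1,\dots,y_m)$, $y_i\in\bbR^R$. The first $m$ entries of $x^*$ are $2/3$ and the
others are $3/4$. Define
\begin{equation}\label{eq:example}
  r_i(x)=s_i+\norm{y_i}^2,\qquad i=1,\dots,m .
\end{equation}
This map is $(R,\Gamma)$-curved at $x^*$ for a suitable $\Gamma$. At a floating-point
vector in $[1/2,1]^n$ we have $s_i\in u\bbZ-2/3$ and $y_i\in u\bbZ^R$, so
$r_i\in u^2\bbZ-2/3$. Since no power of two is divisible by $3$, we get $|s_i|\ge u/3$
and $|r_i|\ge u^2/3$. If $\norm y\le\sqrt u/3$, then $|r_i|\ge u/3-u/9$.

\smallskip
(b) We work near the origin with the grid $u\bbZ^n$. Translating by
$(3/4,\dots,3/4)$ then gives the statement for floating-point vectors. Constants depend
only on $m$ and $R$.

\emph{An integer quadratic form.} Let $k=\lceil R/m\rceil+2$, $n=mk$, and
$b=\lfloor u^{-1/(8k)}\rfloor$. Let $E$ be the $k\times k$ nilpotent shift matrix. The
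matrix $I-bE$ has determinant $1$, and $k-1$ of its singular values lie in $[b-1,b+1]$.
Thus $A=(I-bE)^{-1}$ is an integer matrix. For large $b$, the matrix $b^2A^TA$ has $k-1$
eigenvalues in $[1/2,2]$ and one eigenvalue $\Lambda$ of order $b^{2k}$, that is, of order
$u^{-1/4}$.

Let $Z$ be block diagonal with $m$ copies of $b^2A^TA$. Its entries lie in $b^2\bbZ$. In
orthonormal eigenvector coordinates $(s,y)\in\bbR^m\times\bbR^{n-m}$,
\[
  x^TZx=\Lambda\norm s^2+\sum_{j=1}^{n-m}\theta_jy_j^2,\qquad\theta_j\in[1/2,2].
\]

\emph{The map.} Let $q_i(y)=\sum_jj^{\,i-1}\theta_jy_j^2$ for $i=1,\dots,m$. Choose
$v\in b^2u\bbZ^n$ nearest to the unit vector that defines $s_1$, so that
$|v^Tx-s_1|\le Cb^2u\norm x$. Let $\chi$ be a fixed smooth function with compact support
that equals $1$ on the unit ball. Define
\begin{align*}
  r_1(x)&=v^Tx+q_1(y)+\Lambda\norm{q(y)}^2\chi(\Lambda y)-\tfrac12b^2u^2,\\
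  r_i(x)&=s_i+q_i(y),\qquad i=2,\dots,m .
\end{align*}
The quartic term equals $\Lambda^{-3}(\norm q^2\chi)(\Lambda y)$, so its derivatives up to
order three are bounded independently of $u$. The map $r$ has a zero $x^*$ with $y=0$
and $\norm{x^*}\le Cb^2u^2$. At this point the Jacobian is $[I_m\ 0]+O(b^2u)$, and
$S(x^*,\lambda)$ is diagonal, with entries $2\theta_j\sum_i\lambda_ij^{\,i-1}$ in the
$y$ block. A nonzero polynomial of degree less than $m$ has fewer than $m$ roots, so at
least $n-2m+1\ge R$ of these entries are nonzero. By compactness of the unit sphere,
$r$ is $(R,\Gamma)$-curved at $x^*$ with $\Gamma$ independent of $u$.

\emph{The obstruction.} Let $\Delta=u^{9/20}$. Suppose that a grid point $x$ satisfies
$\norm x\le2\Delta$ and $\norm{r(x)}\le b^2u^2/4$. For small $u$ we have
$\chi(\Lambda y)=1$, $b^2u\le\Delta$, and $\Lambda\Delta^3\le Cu^{11/10}$. The definition
of $r$ gives
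\[
  \norm{s+q(y)}\le C(b^2u\Delta+\Lambda\Delta^4+b^2u^2)\le Cb^2u\Delta ,
\]
and hence also $\norm{s-q(y)}\le C\Delta^2$. It follows that
\[
  \Lambda\bigl|\norm s^2-\norm{q(y)}^2\bigr|\le Cb^2u\Lambda\Delta^3=o(b^2u^2).
\]
Therefore $r_1(x)=v^Tx+x^TZx-\frac12b^2u^2+o(b^2u^2)$. But
$v^Tx+x^TZx\in b^2u^2\bbZ$, so $|r_1(x)|\ge(\frac12-o(1))b^2u^2$, a contradiction.

Finally, $R>8m$ gives $4k\le4R/m+12<6R/m$. Hence $b^2u^2/4\ge u^{2-m/(6R)}$ for small
$u$. \qed

\subsection{Proof of Theorem~\ref{th:poly}}\label{pf:poly}

Define $T$ and $Q_\lambda$ as in Appendix~\ref{pf:exact}, and write the Gaussian vectors
as the columns of $W_0=TY$. Since $R-2m\ge2m^2t=2mN$, the conclusion of
Lemma~\ref{lem:random} holds with probability at least $3/4$. Assume that it does.

With respect to the decomposition of $\bbR^n$ into $\ker J(x^*)$ and its orthogonal
complement, the map~\eqref{eq:transpose} is block triangular. Its diagonal blocks have
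smallest singular values at least $1/\Gamma$ and $1/(324n^2\Gamma^3)$, and its
off-diagonal block has norm at most $3n\Gamma$. Hence
$\norm{G_{W_0}'(x^*)^+}\le(n\Gamma)^{O(1)}$, where the matrix component of $G_{W_0}$
carries the Frobenius norm.

Let $G(x)=(r(x),(J(x)W-D)/\Lambda)$. Scaling equations does not change the simplified
Newton iterates. Since $\norm{W/\Lambda-W_0}_F\le n/\Lambda$, there is a fixed power
$E\ge\Gamma$ of $n\Gamma$ that bounds $\norm{G'(x^*)^+}$ and the Lipschitz constant of
$G'$, for every $\Lambda$ above some other fixed power of $n\Gamma$. Moreover,
$J(x^*)W_0=0$ gives
\[
  \norm{G(x^*)}\le(n\Gamma+\norm D_F)/\Lambda\le2n^2\Gamma/\Lambda .
\]
Taking $\Lambda\ge8n^2\Gamma E^3$, we can apply Lemma~\ref{lem:newton}. It yields a point
$a$ with $r(a)=0$, $J(a)W=D$, and $\norm{a-x^*}\le1/(2E^2)$. After $t+1$ steps and
rounding, $\norm{\xh-a}\le nu$. Thus
\[
  \norm{r(\xh)}\le n\Gamma u,\qquad\norm{J(\xh)W-D}\le n\Gamma u\norm W .
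\]
The entries of $-r(\xh)/(n\Gamma u)$ lie in $[-1,1]$, so $t$ signed digits represent them
with error at most $2^{-t}=u$. This gives $\norm{r(\xh)+uDh}\le\sqrt m\,n\Gamma u^2$.

We have $\norm W\le(n\Gamma)^{O(1)}$ and $\norm h\le\sqrt n$. For large $C_0$, all the
points involved therefore lie in $B_{1/\Gamma}(x^*)$, and
\begin{align*}
  \norm{r(\xh+uWh)}
  &\le\norm{r(\xh)+uDh}+u\norm{J(\xh)W-D}\norm h+\tfrac\Gamma2u^2\norm{Wh}^2\\
  &\le(n\Gamma)^{C_0}u^2 .
\end{align*}
The operation count follows from $t\le n$ and $m+mN\le n$. \qed

\subsection{Proof of Theorem~\ref{th:reg}}\label{pf:reg}

Stationarity means that $J(x_\mu)^Tr(x_\mu)=-\mu\nabla\phi(x_\mu)$, so
$\norm{r(x_\mu)}\le\Gamma^2\mu$. For $x\in B_{1/\Gamma}(x_\mu)$,
\[
  \nabla f_\mu(x)=J(x)^T\bigl(r(x)-r(x_\mu)\bigr)
  +\bigl(J(x)-J(x_\mu)\bigr)^Tr(x_\mu)
  +\mu\bigl(\nabla\phi(x)-\nabla\phi(x_\mu)\bigr).
\]
Hence $\norm{\nabla f_\mu(x)}\le\Gamma\norm{r(x)-r(x_\mu)}+C\mu\norm{x-x_\mu}$. A grid
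point nearest to $x_\mu$ gives the bound $Cu$. Theorem~\ref{th:near}, applied to
$r-r(x_\mu)$, gives the other bound.

For the converse, use the coordinates of~\eqref{eq:example} and let
$g=\nabla f_\mu(\xh)$. Then
\[
  g^T(2s,y)=2\norm r^2+\mu\bigl(2\norm s^2+\norm y^2\bigr)
  \ge\tfrac\mu2\norm{(2s,y)}^2 .
\]
So $\norm g\ge\frac\mu2\norm{(2s,y)}$, which is at least $\mu\norm s$ and at least
$\frac\mu2\norm{\xh-x^*}$. The $s$ block of $g$ is $r+\mu s$, and therefore
$\norm r\le2\norm g$. If $\norm{\xh-x^*}\le\sqrt u/3$, Theorem~\ref{th:lower}(a) gives
$\norm g\ge u/9$. Otherwise,
$\norm g\ge\max\{u^2/6,\ \mu\sqrt u/6\}\ge(u^2+\mu\sqrt u)/12$. \qed

\end{document}
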